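# Discarding past inputs in neural feedforward control of nonminimum phase systems: a sharp order-independent gain threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-guided neural network (PGNN) feedforward controllers handle unstable zeros by extending the reference preview and discarding one past input per unstable zero. For linear plants this loses nothing as the preview grows. We ask when the same holds for nonlinear plants. We consider single-input single-output plants given by a linear physical model without zeros on the unit circle, plus a continuously differentiable, globally Lipschitz error of relative incremental gain $\gamma$. A bounded inverse exists if $\gamma<1$. We prove that $d$ past inputs can be discarded if $\gamma<\kappa_d:=(1-\|T_d\|^2)^{1/2}$, where $T_d$ is the $d\times d$ impulse response matrix of the all-pass factor of the physical model. Input-to-state stable PGNNs then approximate the inverse arbitrarily well on bounded sets of references. For every such physical model, no larger threshold is valid for all plant orders. With $\nu$ unstable zeros and only $2\nu$ past inputs in the plant, one tanh neuron of exponentially small gain can already invalidate the choice $d=\nu$. Finally, for zeros bounded away from the unit circle, $\kappa_d$ collapses within $O(\nu^{1/3})$ of the *minimum* group delay of the all-pass factor, whereas $\nu$ is its *mean* group delay.

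## 1. Introduction

The tracking accuracy of a motion system depends largely on how well its feedforward controller inverts the plant. For a nonminimum phase plant the causal inverse is unstable, and the bounded inverse must act before the reference moves. Linear designs for this situation are well established [2].

For nonlinear plants, stable inversion constructs the bounded inverse by a fixed-point iteration when the nonlinearity is small [3, 4], and a finite preview approximates it [5]. These methods use the full state of the internal dynamics. Learned controllers have instead used windows of the reference alone [6, 7], optimization over a horizon [8], or recurrent networks with preview [9]. In [10], models are parametrized from the outset as a linear all-pass filter composed with a robustly invertible nonlinear system.

Bolderman et al. [1, Sec. 4] proposed a particularly economical structure. Their physics-guided neural network (PGNN) is a recursion in past feedforward inputs and reference samples. If the physical model has $\nu$ unstable zeros, they extend the preview and remove the $\nu$ oldest inputs from the regressor. They then impose input-to-state stability (ISS) during training. For a linear plant, the removal is justified by factoring a polynomial. No such argument is given for a nonlinear plant, so it is not clear that the shortened regressor still determines the correct input.

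This paper answers that question in terms of the gain $\gamma$ of the model error relative to the physical model. We treat single-input single-output plants with a linear physical model that has no zeros on the unit circle and a $C^1$, globally Lipschitz model error. We define an explicit margin $\kappa_d$, which depends only on the unstable zeros. If $\gamma<\kappa_d$, the bounded inverse obeys an exponentially stable recursion with $d$ fewer past inputs, and ISS PGNNs approximate it on bounded sets of references. Above $\kappa_d$, there are plants of sufficiently high order for which the shortened regressor does not determine the input, whatever the preview and the network size. In particular, the rule $d=\nu$ can fail far inside the range $\gamma<1$ where stable inversion works.

**Remark 1.1.** Small-gain existence of the bounded inverse and the decay of the preview error are known in closely related settings [3–5]. To our knowledge, the threshold $\kappa_d$, the stable recursion that attains it, and the counterexamples are new. The tools are classical:

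- the Carathéodory–Fejér theorem [11];
- the link between analytic approximation and one-sided invertibility of Toeplitz operators, due to Nehari, Devinatz and Widom [12];
- noncausal multipliers [13];
- the decay of inverses of band matrices [14].

Strong monotonicity is also the source of invertibility in [10], there in a causal setting.

Sec. 2 defines the model class and states the problem. Sec. 3 introduces the margin and constructs the controllers. Sec. 4 proves sharpness, Sec. 5 gives examples, and Sec. 6 concludes. The proofs are collected in the appendices.

## 2. Preliminaries

### 2.1. Inverse dynamics and relative gain

Signals are real sequences on $\mathbb Z$. The Euclidean norm, the $\ell_2$ norm and their induced norms are written $\|\cdot\|$, and the supremum norm is $\|\cdot\|_\infty$. The unit pulse at time $t$ is $\delta_t$, and $P_{\mathcal I}$ sets a signal to zero outside $\mathcal I$. With $\zeta=q^{-1}$ the delay, a filter $H(\zeta)=\sum_jh_j\zeta^j$ acts by $(Hv)(k)=\sum_jh_jv(k-j)$. Its adjoint is $(H^*v)(k)=\sum_jh_jv(k+j)$.

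We write the plant in inverse form, with the output advanced by the relative degree. An input $u$ produces the output $r$ when

$$
(Bu)(k)=(Ar)(k)+g\big(\rho_0(k),\phi_u(k)\big),\qquad k\in\mathbb Z, \tag{1}
$$

where

$$
\phi_u(k):=[u(k-1),\dots,u(k-n)]^T,\qquad \rho_p(k):=[r(k+p),\dots,r(k-n_a)]^T .
$$

The pair $(A,B)$ is the physical model, $g$ is the structural model error, and $n$ is the *order*. In the notation of [1], $n=n_b-1$. A bounded solution $u$ of (1) is called an *ideal input* for the reference $r$.

**Assumption 2.1.** $A$ and $B$ are real polynomials in $\zeta$ with $A(0)\ne0$, $B(0)=1$, $\deg A\le n_a$ and $\deg B\le n$. Moreover, $b_{\min}:=\min_{|\zeta|=1}|B(\zeta)|>0$, and $B$ has $\nu\ge1$ zeros $a_1,\dots,a_\nu$ in the open unit disc, counted with multiplicity.

The numbers $1/a_i$ are the unstable zeros of the physical model.

**Assumption 2.2.** The function $g$ is $C^1$, $g(0)=0$, and $\|\nabla g\|\le K$ everywhere.

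**Definition 2.1.** For bounded $r$ and $u$, let

$$
(D_{r,u}v)(k):=\nabla_{\phi_u}g\big(\rho_0(k),\phi_u(k)\big)^T\phi_v(k).
$$

The *relative gain* $\gamma(g)$ is the smallest $\gamma$ such that $\|D_{r,u}v\|\le\gamma\|Bv\|$ for all bounded $r,u$ and all $v\in\ell_2$.

Componentwise Lipschitz bounds $|\partial g/\partial u(k-j)|\le K_j$, as used in [1], give $\gamma(g)\le\sum_jK_j/b_{\min}$. An error that depends only on the output has $\gamma(g)=0$.

### 2.2. Feedforward controllers with extended preview

Let $d$ be the number of discarded inputs, and put $m:=n-d$. We consider controllers

$$
u_{\rm ff}(k)=f\big(x(k),\rho_p(k)\big),\qquad x(k):=[u_{\rm ff}(k-1),\dots,u_{\rm ff}(k-m)]^T. \tag{2}
$$

The controller is a *PGNN* if $f$ is a linear physical layer plus a neural network. The extended-preview PGNN of [1] has $d=\nu$.

We call (2) *ISS* if, for some $C$ and some $\lambda\in(0,1)$, all of its solutions satisfy

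$$
|u_{\rm ff}(k)|\le C\lambda^k\|x(0)\|+C\sup_{j\ge0}\|\rho_p(j)\|_\infty,\qquad k\ge0 .
$$

This is the exponential form of the property in [15].

### 2.3. Problem statement

If $\gamma(g)<1$, each bounded reference has a unique ideal input $u_r$; see Theorem 3.1 with $d=0$. Write $x_r(k):=[u_r(k-1),\dots,u_r(k-m)]^T$.

**Definition 2.2.** A *conflict* is a pair of bounded references $r,r'$ such that

$$
r(k)=r'(k)\ \text{ for all }k\ge-n_a,\qquad x_r(0)=x_{r'}(0),\qquad u_r(0)\neq u_{r'}(0).
$$

We say that $d$ past inputs are *removable* if there is no conflict.

In a conflict, the regressors agree even with infinite preview, but the required inputs differ. If $g=0$, then $\nu$ past inputs are removable, because the bounded inverse of the unstable factor of $B$ is anticausal and can be applied to $Ar$.

*The problem is to find the largest relative gain below which $d$ past inputs are always removable, and to decide whether the shortened recursion can be chosen stable throughout that range.*

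## 3. Stable feedforward with fewer past inputs

### 3.1. The removal margin

Define

$$
Q(\zeta):=\prod_{i=1}^\nu(1-\bar a_i\zeta),\qquad
\Theta(\zeta):=\prod_{i=1}^\nu\frac{\zeta-a_i}{1-\bar a_i\zeta}=\sum_{j\ge0}\vartheta_j\zeta^j,\qquad M:=B/\Theta .
$$

Here $\Theta$ is the all-pass factor of $B$. The real polynomial $M$ has the same degree as $B$ and no zeros in the closed unit disc, and $\|Mv\|=\|Bv\|$ for all $v\in\ell_2$.

**Definition 3.1.** Let $T_d$ be the $d\times d$ lower triangular Toeplitz matrix with first column $[\vartheta_0,\dots,\vartheta_{d-1}]^T$. The *removal margin* is

$$
\kappa_d:=\sqrt{1-\|T_d\|^2},\qquad \kappa_0:=1.
$$

Since $\Theta$ is causal and preserves energy,

$$
\kappa_d=\min\big\{\|P_{[d,\infty)}\Theta s\| : \|s\|=1,\ s(k)=0\text{ for }k<0\big\}. \tag{3}
$$

For $d\ge1$, the minimum is attained by a signal supported in $[0,d)$. Thus $\kappa_d$ measures how well $\Theta$ delays every signal by $d$ samples. This suggests comparing $d$ with the group delay

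$$
\tau(\omega):=\sum_{j=1}^\nu\frac{1-|a_j|^2}{|e^{i\omega}-a_j|^2},\qquad \tau_*:=\min_\omega\tau(\omega).
$$

The mean of $\tau$ over the circle is $\nu$.

**Proposition 3.1 (Size of the margin).** *Suppose that Assumption 2.1 holds.*

1. *The sequence $\kappa_d$ is nonincreasing, and*
$$
\kappa_1^2=1-\prod_i|a_i|^2,\qquad \kappa_\nu\ge\frac{\min_{|\zeta|=1}|Q|}{\max_{|\zeta|=1}|Q|}>0,\qquad \kappa_{\nu+1}=0 .
$$
2. *If all $|a_i|\le a<1$, there are $c_0,C>0$, depending only on $a$, such that*
$$
1-\kappa_d^2\le\exp\Big(-c_0\frac{(\tau_*-d)^{3/2}}{\nu^{1/2}}\Big)\quad\text{if }d\le\tau_*,\qquad
\kappa_d\le\frac{C\nu^{1/3}}{d-\tau_*}\quad\text{if }d>\tau_* .
$$

*Proof.* See Appendix A. ∎

The choice $d=\nu$ is therefore the last one with a positive margin. The margin can become small much earlier, around $d=\tau_*$.

### 3.2. A stable recursion below the margin

The construction filters equation (1) so that it becomes strongly monotone and no longer involves the $d$ oldest inputs. The next lemma supplies the filter.

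**Lemma 3.1 (Multiplier).** *Suppose that Assumption 2.1 holds and $0\le\bar\gamma<\kappa_d$. There are $\mu>0$ and a real polynomial $W=\sum_{j=d}^{N_W}w_j\zeta^j$ such that*

$$
\langle Wv,(B-D)v\rangle\ge\mu\|v\|^2,\qquad v\in\ell_2, \tag{4}
$$

*for every linear operator $D$ satisfying $\|Dv\|\le\bar\gamma\|Bv\|$ on $\ell_2$.*

*Proof.* See Appendix B. ∎

Let $e(u,r)$ be the left side of (1) minus its right side. Since $W$ starts at degree $d$, the equations

$$
\big(W^*e(u,r)\big)(j)=0,\qquad j\ge k, \tag{5}
$$

contain no input older than $u(k-m)$. We solve them for the bounded sequence $u(k),u(k+1),\dots$ and call its first entry $F(x(k),\rho_\infty(k))$. The function $F_p$ is obtained from $F$ by setting the reference to zero after time $k+p$.

**Theorem 3.1 (Removal below the margin).** *Suppose that Assumptions 2.1 and 2.2 hold, $0\le d\le\nu$, and $\gamma(g)\le\bar\gamma<\kappa_d$. There are $C$ and $\lambda\in(0,1)$, depending only on $A,B,n_a,n,d,K,\bar\gamma$, with the following properties.*

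1. *Each bounded reference has a unique ideal input, and $\|u_r-u_{r'}\|_\infty\le C\|r-r'\|_\infty$.*
2. *The function $F$ is well defined and globally Lipschitz, and $u_r(k)=F(x_r(k),\rho_\infty(k))$. In particular, $d$ past inputs are removable.*
3. *For every $p\ge0$, the controller (2) with $f=F_p$ is ISS. For every initial state and bounded reference,*
$$
|u_{\rm ff}(k)-u_r(k)|\le C\lambda^k\|x(0)-x_r(0)\|+C\lambda^p\|r\|_\infty,\qquad k\ge0 .
$$

*Proof.* See Appendix C. ∎

Approximating $F_p$ on a compact set does not by itself preserve ISS, which is a global property. A suitable approximation does.

**Theorem 3.2 (ISS PGNN approximation).** *Under the assumptions of Theorem 3.1, there are $C$ and $\lambda\in(0,1)$ such that the following holds. For all $R\ge\varepsilon>0$, there is an ISS PGNN (2) with $n-d$ past inputs, a stable linear physical layer, a ReLU network, and preview $p\le C(1+\log(R/\varepsilon))$, such that*

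$$
|u_{\rm ff}(k)-u_r(k)|\le C\lambda^k\|x(0)-x_r(0)\|+\varepsilon,\qquad k\ge0,
$$

*whenever $\|r\|_\infty\le R$ and $\|x(0)\|\le R$.*

*Proof.* See Appendix D. ∎

**Remark 3.1.** Theorem 3.2 concerns the model class. It does not assert that training finds this network, or that the network passes the sufficient ISS test in [1, Theorem 4.1]. Stability must still be imposed during training. For $d=0$, for instance, the causal recursion (1) also fits all data exactly.

## 4. Sharpness of the removal margin

We first record what a conflict costs.

**Proposition 4.1 (Error floor).** *Let $r,r'$ be a conflict, and put $\Delta:=|u_r(0)-u_{r'}(0)|$. Consider a controller (2), with any preview, such that $|f(x,\rho)-f(x',\rho)|\le L_f\|x-x'\|_\infty$. For one of the two references, its output differs from the ideal input by at least $\Delta/(2+2L_f)$ at some time in $[-m,0]$. For every PGNN certified by [1, Theorem 4.1], this error is at least $2^{-m-1}\Delta$.*

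*Proof.* See Appendix E. ∎

The next theorem shows that conflicts appear immediately above $\kappa_d$.

**Theorem 4.1 (The margin is sharp).** *Fix $A$, $B$ and $n_a$ as in Assumption 2.1, and fix $d\ge1$. There is a constant $C$ such that the following holds. If*

$$
\kappa_d<\bar\gamma<1\qquad\text{and}\qquad n\ge C\Big(1+\log\frac1{\bar\gamma-\kappa_d}\Big),
$$

*then there is a smooth, compactly supported function $g$ of $\phi_u$ alone, with $g(0)=0$ and $\gamma(g)\le\bar\gamma$, for which $d$ past inputs are not removable.*

*Proof.* See Appendix F. ∎

Together, Theorems 3.1 and 4.1 identify $\kappa_d$ as the largest threshold valid for all orders $n$. It does not depend on the poles or on the stable zeros of the physical model.

**Remark 4.1.** In Theorem 4.1, $n>\deg B$, but vanishing physical coefficients are not the cause of the conflict. Add $\varepsilon\zeta^{n-\deg B}Bu$ to both sides of (1), with $\varepsilon>0$ small. The plant is unchanged. Its new physical model has degree exactly $n$ and the same unstable zeros, and the relative gain is at most $(\bar\gamma+\varepsilon)/(1-\varepsilon)$.

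Conflicts at very small gain also occur with a short regressor and the simplest possible network.

**Theorem 4.2 (One neuron suffices).** *Let $0<a<1$, $n=2\nu$, $n_a=0$, and*

$$
A=1,\qquad B=(1-a\zeta)^\nu(1+\zeta/a)^\nu,\qquad \sigma:=\Big(\frac{1-a}{1+a}\Big)^{\nu}.
$$

*For every $g$ satisfying Assumption 2.2 with $\gamma(g)<\sigma$, $\nu$ past inputs are removable. On the other hand, suppose that $\Gamma:=90\,\nu(1-a)^{-2}\sigma<1$. Then there is a weight $\theta$ such that*

$$
g=\theta\tanh\big(u(k-\nu)\big)
$$

*has $\gamma(g)\le\Gamma$, and $\nu$ past inputs are not removable.*

*Proof.* See Appendix G. ∎

## 5. Examples

***Rotating–translating mass.*** For the parameters in [1, Sec. 5.2], the continuous-time zeros solve $s^2-50s-2500=0$. Sampling at 1 kHz maps the unstable one to approximately $e^{0.0809}\approx1.084$, and [1] reports $\nu=1$. Hence $\kappa_1\approx0.39$. Discarding one input is justified for every model error that satisfies Assumption 2.2 and has relative gain below this value.

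***A double unstable zero.*** For $a_1=a_2=a\in(0,1)$,

$$
\|T_2\|=a(1-a^2)+\sqrt{a^2(1-a^2)^2+a^4}.
$$

With $a=0.9$, this gives $\kappa_2\approx0.048$, whereas $\kappa_1\approx0.59$. Keeping one more past input enlarges the guaranteed range of gains by a factor of about twelve.

***The plant of Theorem 4.2.*** For $a=1/2$ and large $\nu$, the rule $d=\nu$ fails at a gain of at most $360\,\nu\,3^{-\nu}$. Here $\tau_*=\nu/3$. Discarding $\lfloor c\nu\rfloor$ inputs, for any fixed $c<1/3$, therefore leaves a margin that tends to one. For $\nu=3$ we have $\Gamma=270(1-a)/(1+a)^3$. Thus conflicts occur at arbitrarily small relative gain already at order six, as $a\to1$.

## 6. Conclusions

Under Assumptions 2.1 and 2.2, $d$ past inputs can be exchanged for preview whenever the relative gain is below $\kappa_d$, and the resulting PGNN can be chosen ISS. No larger threshold holds for all plant orders. This justifies the structure proposed in [1] for sufficiently weak dependence of the model error on the input. It also gives a design rule: discard $d$ inputs only after checking that $\kappa_d$ exceeds the expected gain. The boundary case $\gamma(g)=\kappa_d$ and the exact threshold at each fixed order are not settled here.

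## Appendix A. Proof of Proposition 3.1

Throughout the appendices, $C$ may increase from line to line.

**Part 1.** Monotonicity follows from (3), and $|\vartheta_0|=\prod_i|a_i|$ gives $\kappa_1$. The signal $\Theta Q\delta_0$ is supported in $[0,\nu]$, so $\kappa_{\nu+1}=0$.

Write $P=P_{[0,\infty)}$. We have $\Theta=\zeta^\nu Q^*Q^{-1}$. If $s=Ps$, then $z=Q^{-1}s$ satisfies $z=Pz$ and $\|P_{[\nu,\infty)}\Theta s\|=\|PQ^*z\|$. Since $(Q^*)^{-1}$ is anticausal, $z=P(Q^*)^{-1}PQ^*z$. Therefore

$$
\|PQ^*z\|\ge\min|Q|\,\|z\|\ge\frac{\min|Q|}{\max|Q|}\|s\|.
$$

**Part 2, $d\le\tau_*$.** The case $d=0$ is trivial. For each factor $b$ of $\Theta$, the function $t\mapsto\log|b(e^{-t+i\omega})|$ is odd. Its derivative at zero is minus the corresponding term of $\tau(\omega)$. Its third derivative is bounded in terms of $a$ for $|t|\le\frac12\log(1/a)$. For positive $t$ in this range,

$$
\log|\Theta(e^{-t+i\omega})|\le-t\tau_*+C\nu t^3 .
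$$

Conjugating $T_d$ by $\operatorname{diag}(e^{-tj})$ gives the Toeplitz matrix of $\Theta(e^{-t}\zeta)$, whose norm is at most $\max_\omega|\Theta(e^{-t+i\omega})|$. Hence

$$
\|T_d\|\le\exp\big(-t(\tau_*-d)+C\nu t^3\big).
$$

Take $t=c_1\sqrt{(\tau_*-d)/\nu}$ with $c_1$ small. This is admissible because $\tau_*\le\nu$.

**Part 2, $d>\tau_*$.** Formula (3) also holds for complex signals, since $T_d$ has the same real and complex norm. Let $(Xs)(k)=ks(k)$. On the circle $\zeta\Theta'/\Theta=\tau$, so $X\Theta s=\Theta(Xs+\tau s)$, where $\tau$ acts by multiplication in frequency. For finitely supported $s=Ps$,

$$
(d-\tau_*)\kappa_d\|s\|\le\|(X-\tau_*)\Theta s\|\le\|Xs\|+\|(\tau-\tau_*)s\|.
$$

Let $\tau(\omega_0)=\tau_*$. Since $\tau'(\omega_0)=0$ and $|\tau''|\le C\nu$, we have $0\le\tau-\tau_*\le C\nu|1-e^{-i\omega_0}\zeta|^2$ on the circle.

Fix a smooth function $\varphi$ that is positive on $(0,1)$ and zero elsewhere. Take $s(k)=e^{-i\omega_0k}\varphi(k/\ell)$ with an integer $\ell\ge2$. Then $\|Xs\|\le\ell\|s\|$. The second differences of $\varphi(k/\ell)$ are $O(\ell^{-2})$, so $\|(1-e^{-i\omega_0}\zeta)^2s\|\le C\ell^{-2}\|s\|$. Thus $(d-\tau_*)\kappa_d\le\ell+C\nu\ell^{-2}$. Take $\ell=2\lceil\nu^{1/3}\rceil$. ∎

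## Appendix B. Proof of Lemma 3.1

We use the Carathéodory–Fejér theorem in the following form [11, Theorem 3.3]. A nonzero $d\times d$ triangular Toeplitz matrix $T$ is generated by the first $d$ Taylor coefficients of $\|T\|$ times a finite Blaschke product.

Hence there is a function $\Phi$, analytic near the closed disc, with $|\Phi|^2\le1-\kappa_d^2$ on the circle and $\Theta-\Phi=O(\zeta^d)$ at zero. For $d=0$, take $\Phi=0$. Averaging $\Phi(\zeta)$ with $\overline{\Phi(\bar\zeta)}$ makes its coefficients real.

Put $W_0:=(\Theta-\Phi)M=B-\Phi M$, which vanishes to order at least $d$ at zero. Expanding $\|Bv-W_0v\|^2\le(1-\kappa_d^2)\|Bv\|^2$ gives

$$
2\langle W_0v,Bv\rangle\ge\|W_0v\|^2+\kappa_d^2\|Bv\|^2 .
$$

We also have

$$
2\langle W_0v,Dv\rangle\le\|W_0v\|^2+\bar\gamma^2\|Bv\|^2 .
$$

Subtracting yields $\langle W_0v,(B-D)v\rangle\ge2\mu\|v\|^2$, where $\mu:=\frac14(\kappa_d^2-\bar\gamma^2)b_{\min}^2$. Finally, $\|B-D\|\le2\|B\|$. Any Taylor polynomial $W$ of $W_0$ with $2\|B\|\,\|W-W_0\|\le\mu$ therefore satisfies (4). ∎

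## Appendix C. Proof of Theorem 3.1

**Step 1: band matrices.** The following estimate is standard; compare [14]. Let $L$ be a real matrix indexed by an interval $\mathcal I\subseteq\mathbb Z$. Suppose that it has bandwidth at most $N_L\ge1$, that $\langle v,Lv\rangle\ge\mu\|v\|^2$, and that $\|L\|\le\Lambda$ with $\Lambda>\mu$. With $t=\mu/\Lambda^2$,

$$
\|\mathrm{Id}-tL\|\le\varrho:=\sqrt{1-\mu^2/\Lambda^2}<1. \tag{C.1}
$$

Thus $L^{-1}=t\sum_{i\ge0}(\mathrm{Id}-tL)^i$, and the $i$th term has bandwidth at most $iN_L$. It follows that $|(L^{-1})_{kj}|\le C\lambda^{|k-j|}$ with $\lambda=\varrho^{1/N_L}$. By absolute convergence, $v=L^{-1}Lv$ holds for every bounded $v$, so

$$
|v(k)|\le C\sum_{j\in\mathcal I}\lambda^{|k-j|}|(Lv)(j)|. \tag{C.2}
$$

The constants do not depend on $\mathcal I$.

**Step 2: solvability on every interval.** Let $\mathcal R(u,r):=W^*e(u,r)$, with $W$ from Lemma 3.1. Its value at time $k$ involves $u$ only on $[k-m,k+N_W]$ and $r$ only on $[k-n_a,k+N_W]$. Integrating $\nabla g$ along the segment between two bounded pairs gives

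$$
\mathcal R(u,r)-\mathcal R(u',r')=L(u-u')-J(r-r'),\qquad L=W^*(B-\bar D).
$$

Here $L$ and $J$ have uniformly bounded entries and bandwidths. The matrix $\bar D$ is an average of the matrices in Definition 2.1, so $\|\bar Dv\|\le\bar\gamma\|Bv\|$. By (4), Step 1 applies to the principal submatrix of $L$ on any interval.

Suppose that both pairs satisfy $\mathcal R=0$ on $\mathcal I$. Move the columns outside $\mathcal I$ to the right side and apply (C.2). For $k\in\mathcal I$,

$$
|u(k)-u'(k)|\le C\sum_{j\notin\mathcal I}\lambda^{|k-j|}|u(j)-u'(j)|+C\sum_{j}\lambda^{|k-j|}|r(j)-r'(j)|. \tag{C.3}
$$

Now prescribe a bounded $r$ and bounded values of $u$ outside $\mathcal I$. We claim that $\mathcal R=0$ on $\mathcal I$ has exactly one bounded solution. Uniqueness follows from (C.3).

For finite $\mathcal I$, the map $u\mapsto u-tP_{\mathcal I}\mathcal R(u,r)$ is a contraction in the free coordinates by (C.1), which gives existence. For infinite $\mathcal I$, solve on increasing finite subintervals, with $u=0$ on the rest of $\mathcal I$. Comparison with the zero pair in (C.3) bounds these solutions uniformly. A subsequence converges pointwise. Each equation is continuous and involves finitely many samples, so the limit is a solution.

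**Step 3: the ideal input.** Taking $D=0$ in (4) shows that $W$ is bounded below on $\ell_2$, so it has no zeros on the circle. Hence $W^*$ has an absolutely summable inverse filter. For bounded signals, $\mathcal R=0$ on $\mathbb Z$ is therefore equivalent to (1). Step 2 with $\mathcal I=\mathbb Z$ proves part 1. By (C.2), every bounded $u$ also satisfies

$$
\|u-u_r\|_\infty\le C\|e(u,r)\|_\infty . \tag{C.4}
$$

**Step 4: the recursion.** Step 2 with $\mathcal I=[k,\infty)$ shows that (5) defines $F$, with $F(0,0)=0$. Estimate (C.3) shows that $F$ is Lipschitz in the supremum norm and that

$$
|F(x,\rho_\infty(k))-F_p(x,\rho_p(k))|\le C\lambda^p\|r\|_\infty \tag{C.5}
$$

for all $x$. A solution on $[k,\infty)$ also solves the equations on $[k+1,\infty)$. By uniqueness, iterating $F$ from any state generates precisely the bounded solution of (5). Since $u_r$ is such a solution, part 2 follows.

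**Step 5: stability.** Let $u(k)=F(x(k),\rho_\infty(k))+\eta(k)$ for $k\ge0$. Let $u^{(j)}$ agree with $u$ before time $j$ and follow the unperturbed recursion from time $j$ on.

Both $u^{(j)}$ and $u^{(j+1)}$ solve $\mathcal R=0$ on $[j+1,\infty)$. Outside this interval they differ only by $\eta(j)$ at time $j$. Apply (C.3) to these pairs and to the pair $u^{(0)},u_r$, for which samples before time $-m$ are irrelevant. Since $u(k)=u^{(k+1)}(k)$, summation gives

$$
|u(k)-u_r(k)|\le C\lambda^k\|x(0)-x_r(0)\|+C\sum_{j=0}^k\lambda^{k-j}|\eta(j)|. \tag{C.6}
$$

Together with (C.5), this is the error bound in part 3. For ISS, apply (C.6) with zero reference and $\eta(k)=F_p(x(k),\rho_p(k))-F(x(k),0)$, which is bounded by $C\|\rho_p(k)\|_\infty$. ∎

## Appendix D. Proof of Theorem 3.2

We use two elementary facts, here and in Appendix F. First, since $\sum_k\|\phi_v(k)\|^2=n\|v\|^2$,

$$
|(Ev)(k)|\le\beta\|\phi_v(k)\|\ \text{ for all }k\quad\Longrightarrow\quad\|Ev\|\le\frac{\beta\sqrt n}{b_{\min}}\|Bv\|. \tag{D.1}
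$$

Second, fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[2,\infty)$, with $|\psi'|\le1$. For $\alpha>0$, the cutoff $\chi(t)=\psi(\alpha\log(t/t_1))$ satisfies $|t\chi'(t)|\le\alpha$, whatever the value of $t_1>0$.

**Step 1: make the plant linear near zero and infinity.** For $0<t_0<t_1$, put

$$
\chi(t)=\psi\big(\alpha\log(t/t_1)\big)\,\psi\big(\alpha\log(t_0/t)\big),\qquad\tilde g(\xi)=\chi(\|\xi\|)g(\xi).
$$

Since $|g(\xi)|\le K\|\xi\|$, we have $\|\nabla\tilde g-\chi\nabla g\|\le K\alpha$. Multiplying the rows of $D_{r,u}$ by numbers in $[0,1]$ cannot increase $\|D_{r,u}v\|$. By (D.1),

$$
\gamma(\tilde g)\le\bar\gamma+K\alpha\sqrt n/b_{\min}.
$$

Fix $\alpha\le1$ so that this bound is below $\kappa_d$. Appendix C then applies to the errors $\tilde g$ and $0$, with one multiplier and with constants independent of $t_0,t_1$. Call the resulting controllers $\tilde F_p$ and $F_p^0$. The latter is linear and stable, and it will be the physical layer.

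Choose $t_1$ larger than the norm of every regressor of $(r,u_r)$ with $\|r\|_\infty\le R$. Along these trajectories $|g-\tilde g|\le Kt_0$. By (C.4), the ideal input $\tilde u_r$ of the modified plant satisfies $\|\tilde u_r-u_r\|_\infty\le Ct_0$.

**Step 2: the neural network.** The function $h=\tilde F_p-F_p^0$ is continuous. It is bounded, by (C.2) and the boundedness of $\tilde g$. It also vanishes near zero: for small data, the linear solution of (5) stays where $\tilde g=0$, and so is also the nonlinear solution.

Let $\varepsilon_1\in(0,1)$. Cut $h$ off continuously outside a large cube and interpolate it on a fine triangulation. This gives a continuous piecewise affine function $f_{\rm NN}$, with finitely many pieces, such that

$$
|f_{\rm NN}(\xi)-h(\xi)|\le\varepsilon_1\|\xi\|_\infty\qquad\text{for all }\xi.
$$

Indeed, both functions vanish near zero, the interpolation error is uniformly small, and the cutoff error is bounded and occurs only far from zero. Every continuous piecewise affine function with finitely many pieces is a ReLU network [16, Theorem 2.1]. Set $f=F_p^0+f_{\rm NN}$.

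**Step 3: ISS and accuracy.** We have $|f(x,\rho)-\tilde F(x,0)|\le\varepsilon_1\|x\|_\infty+C\|\rho\|_\infty$. With $S=\sup_{j\ge0}\|\rho_p(j)\|_\infty$, estimate (C.6) for zero reference gives a constant $C_1\ge1$ such that

$$
|u_{\rm ff}(k)|\le C_1\big(\lambda^k\|x(0)\|+S\big)+C_1\varepsilon_1\sum_{j=0}^k\lambda^{k-j}\|x(j)\|_\infty .
$$

Put $\lambda_1=\sqrt\lambda$ and $V(k)=2C_1(\lambda_1^k\|x(0)\|+S)$. Then $|u_{\rm ff}|\le V$ on $[-m,-1]$. If this bound holds up to time $k-1$, the sum above is at most $\lambda_1^{-m}V(k)/(1-\lambda_1)$. For $C_1\varepsilon_1\lambda_1^{-m}\le(1-\lambda_1)/2$, induction gives $|u_{\rm ff}(k)|\le V(k)$ for all $k\ge0$. This is ISS.

For the stated references and initial states, we now have $\|x(k)\|\le CR$. Applying (C.5) and (C.6) to the modified plant, and using Step 1,

$$
|u_{\rm ff}(k)-u_r(k)|\le C\lambda^k\|x(0)-x_r(0)\|+C\big(t_0+\lambda^pR+\varepsilon_1R\big).
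$$

Choose $t_0$, $p$ and $\varepsilon_1$ so that the last term is at most $\varepsilon$. ∎

## Appendix E. Proof of Proposition 4.1

Let $E$ be the largest error on $[-m,0]$ for the two references. The two controller states at time zero differ by at most $2E$ in the supremum norm, and the reference windows coincide. Hence $\Delta\le2E+2L_fE$.

Now let $\theta_j$ be the physical coefficients of the past inputs, and let $K_j$ be the corresponding Lipschitz bounds of the network. The test in [1, Theorem 4.1] uses the network only through these bounds. It therefore also certifies the linear recursion with coefficients $\theta_j\pm K_j$, with signs chosen to give moduli $|\theta_j|+K_j$. The moduli of the coefficients of a monic Schur polynomial of degree $m$ sum to at most $2^m$. Thus $L_f=\sum_j(|\theta_j|+K_j)$ satisfies $1+L_f\le2^m$. ∎

## Appendix F. Proof of Theorem 4.1

We first build a time-varying linear error that produces a conflict. We then make it time-invariant by letting a large pulse in the input switch it on.

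**Step 1: a nearly extremal signal.** Let $s_0$ be a minimizer in (3) supported in $[0,d)$. The signal $M^{-1}s_0$ is supported in $[0,\infty)$ and decays exponentially. Its images under $M$ and $B$ are $s_0$ and $\Theta s_0$.

Truncate it, and perturb its value at time zero if that value vanishes. This gives a finitely supported $v$ on $[0,\infty)$ with $v(0)\ne0$ and

$$
s:=P_{[0,d)}Mv\ne0,\qquad w:=Bv,\qquad\gamma_1:=\frac{\|P_{[d,\infty)}w\|}{\|s\|}<\bar\gamma .
$$

By the exponential decay, $w$ can be supported in $[0,N]$ with $d\le N\le C(1+\log\frac1{\bar\gamma-\kappa_d})$. Fix any

$$
n\ge N+d+n_a+\deg B. \tag{F.1}
$$

**Step 2: a time-varying error.** Define linear functionals $l_0,\dots,l_N$ on $\mathbb R^n$ by requiring, for every signal $z$,

$$
l_j(\phi_z(j))=\begin{cases}\beta\,z(j-n),&0\le j<d,\\[2pt] w(j)\,\langle Mz,s\rangle/\|s\|^2,&d\le j\le N.\end{cases}
$$

The inner product involves $z$ only on $[-\deg B,d-1]$. For $d\le j\le N$, these samples belong to $\phi_z(j)$ by (F.1), so the definition is valid. Choose $\beta>0$ and then $\alpha>0$ so small that

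$$
\gamma_1+\frac{\sqrt n}{b_{\min}}\Big(\beta+\alpha\max_j\|l_j\|\Big)\le\bar\gamma. \tag{F.2}
$$

There is a finitely supported $\xi$, vanishing after time $-m-1-\deg A$, such that

$$
(A\xi)(j-n)=w(j)/\beta,\qquad0\le j<d .
$$

Indeed, these equations form a triangular system whose diagonal is the leading coefficient of $A$. The signal $A\xi$ vanishes from time $-m$ on. By (F.1), $MA\xi$ vanishes from time $0$ on, and $B\xi$ vanishes from time $-n_a$ on.

Hence $\hat v:=v+A\xi$ is zero on $[-m,-1]$, is nonzero at time $0$, and satisfies

$$
l_j(\phi_{\hat v}(j))=w(j)\quad(0\le j\le N),\qquad B\hat v=w+AB\xi. \tag{F.3}
$$

**Step 3: a time-invariant error.** Let $c:=A\delta_{-1-n_a}$ and $c_k:=\phi_c(k)$. The vectors $c_k$ take finitely many values, including zero. For $0\le j\le N$, the window $c_j$ contains all nonzero samples of $c$, so $c_k\ne c_j$ for every $k\ne j$. Choose $\varepsilon_0\in(0,|A(0)|]$ no larger than any of these distances $\|c_k-c_j\|$.

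Let $t_1:=\max_k\|\phi_{\hat v}(k)\|$ and $\chi(t):=\psi(\alpha\log(t/t_1))$, with $\chi(0)=1$. This cutoff vanishes for $t\ge t_2:=t_1e^{2/\alpha}$. Choose $\Lambda>2t_2/\varepsilon_0$ and set

$$
g(\phi):=\sum_{j=0}^N\chi\big(\|\phi-\Lambda c_j\|\big)\,l_j(\phi-\Lambda c_j).
$$

The terms are smooth and supported in disjoint balls that do not contain zero.

**Step 4: the gain.** Fix any bounded input $u$. Say that time $k$ has *label* $j$ and *anchor* $t=k-j$ if $\|\phi_u(k)-\Lambda c_j\|\le t_2$. Each time has at most one label, and the rows of $D_{r,u}$ at unlabelled times vanish.

Distinct anchors are at least $d$ apart. To see this, suppose that $0<t'-t<d$. By (F.1), the sample $u(t-1-n_a)$ lies in both of the windows concerned. The window with anchor $t$ places it within $t_2$ of $\Lambda A(0)$. The window with anchor $t'$ places it within $t_2$ of zero. This contradicts $\Lambda|A(0)|>2t_2$.

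At a time $k$ with label $j$, $(D_{r,u}z)(k)$ equals $\chi\,l_j(\phi_z(k))$ plus a term bounded by $\alpha\|l_j\|\,\|\phi_z(k)\|$. If $j\ge d$ and the anchor is $t$, then

$$
|\chi\,l_j(\phi_z(k))|\le\frac{|w(j)|}{\|s\|}\,\|P_{[t,t+d)}Mz\|.
$$

Each pair of anchor and label occurs at most once, and the intervals $[t,t+d)$ are disjoint. The squares of these terms therefore sum to at most $\gamma_1^2\|Mz\|^2=\gamma_1^2\|Bz\|^2$.

The remaining terms at each time are together bounded by $(\beta+\alpha\max_j\|l_j\|)\|\phi_z(k)\|$. By (D.1) and (F.2), $\gamma(g)\le\bar\gamma$.

**Step 5: the conflict.** Put

$$
u=\Lambda c,\qquad r=\Lambda B\delta_{-1-n_a},\qquad u'=u+\hat v,\qquad r'=r+B\xi .
$$

We have $g(\phi_u(k))=0$ for all $k$, and $Bu=Ar$.

For $0\le k\le N$, the window $\phi_{u'}(k)$ lies within $t_1$ of $\Lambda c_k$, so $g(\phi_{u'}(k))=w(k)$ by (F.3). For all other $k$, its distance from every $\Lambda c_j$, $0\le j\le N$, is at least $\Lambda\varepsilon_0-t_1>t_2$. There $g(\phi_{u'}(k))=0=w(k)$. By (F.3), the pair $(u',r')$ also satisfies (1).

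Since $\gamma(g)<1$, the signals $u$ and $u'$ are the unique ideal inputs. They agree on $[-m,-1]$ and differ at time zero, while $r=r'$ from time $-n_a$ on. ∎

## Appendix G. Proof of Theorem 4.2

Here $Q=(1+a\zeta)^\nu$. Proposition 3.1 gives $\kappa_\nu\ge\sigma$, and Theorem 3.1 gives the first assertion.

**Step 1: the half-line operator.** On $\ell_2([0,\infty))$, define $(Tv)(k):=(Bv)(k+\nu)$. We have

$$
\zeta^{-\nu}B=a^{-\nu}(1+a\zeta^{-1})^\nu(1-a\zeta)^\nu .
$$

Hence $b_{\min}=a^{-\nu}(1-a^2)^\nu$. Moreover, $a^\nu T$ is an invertible upper triangular Toeplitz operator times an invertible lower triangular one. With $h_i:=\binom{i+\nu-1}{i}a^i$, inverting the two factors gives

$$
(T^{-1})_{0t}=a^\nu(-1)^th_t\ne0,\qquad(T^{-1})_{tt}=a^\nu S_t,\qquad S_t:=\sum_{i=0}^t(-1)^ih_i^2 .
$$

**Step 2: the weight.** The numbers $(1-a)^\nu h_i$ form a negative binomial distribution with variance $\nu a/(1-a)^2$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\sqrt\nu/(1-a)$ integers. Thus

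$$
\max_ih_i\ge\frac{3(1-a)^{1-\nu}}{20\sqrt\nu}.
$$

Since $|S_i-S_{i-1}|=h_i^2$, with $S_{-1}=0$, some $t\ge0$ has $|S_t|\ge\frac12\max_ih_i^2$. Fix this $t$ and put $\theta:=1.01/(a^\nu S_t)$. Then

$$
\gamma(g)\le\frac{|\theta|}{b_{\min}}\le1.01\cdot\frac{800}{9}\,\frac{\nu\sigma}{(1-a)^2}\le\Gamma .
$$

**Step 3: prescribing the slopes of the neuron.** For small $\varepsilon>0$, let $v:=(T-\varepsilon\theta\,\mathrm{Id})^{-1}\delta_t$. By continuity, $v(0)\neq0$, and $\theta v(t)\to1.01$ as $\varepsilon\to0$. Put $s_k=\varepsilon$ for $k\ne t$ and $s_t=\varepsilon+1/(\theta v(t))$. Fix $\varepsilon$ so small that both values lie in $(0,1)$. Then

$$
(Tv)(k)=\theta s_kv(k),\qquad k\ge0. \tag{G.1}
$$

This identity is homogeneous, so we may scale $v$ down while keeping the $s_k$ fixed. After sufficient scaling, the secant slope of $\tanh$ between $y$ and $y+v(k)$ exceeds $s_k$ at $y=0$. It is below $s_k$ at a large $y=Y$ that does not depend on $k$. By the intermediate value theorem, there are $u(k)\in[0,Y]$ with

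$$
\tanh\big(u(k)+v(k)\big)-\tanh u(k)=s_kv(k),\qquad k\ge0. \tag{G.2}
$$

If $v(k)=0$, any value of $u(k)$ will do. Set $u(k)=0$ for $k<0$.

**Step 4: the conflict.** Extend $v$ to a signal $\hat v$ that vanishes on $[-\nu,-1]$ and before time $-2\nu$. Choose its values on $[-2\nu,-\nu-1]$ so that $(B\hat v)(k)=0$ for $0\le k<\nu$. This is a nonsingular triangular system, since $\deg B=2\nu$.

Put $u'=u+\hat v$. Because $A=1$, equation (1) defines bounded references $r,r'$ with ideal inputs $u,u'$. These are unique since $\Gamma<1$.

For $0\le k<\nu$, both $(B\hat v)(k)$ and $\hat v(k-\nu)$ vanish, so $r'(k)=r(k)$. For $k\ge\nu$, we have $(B\hat v)(k)=(Tv)(k-\nu)$, and (G.1) and (G.2) again give $r'(k)=r(k)$. The inputs agree on $[-\nu,-1]$ and differ at time zero. ∎
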